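# The spectrum of the chain of accepted values in the independent Metropolis-Hastings algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Apart from the trivial value 1, the spectrum of the independent Metropolis-Hastings algorithm is made up of rejection probabilities. We determine what remains when only the accepted values are recorded. For any target and proposal densities with the same support, the non-zero eigenvalues of the resulting chain are simple and form a summable sequence $1>\beta_1>\beta_2>\cdots$, and $\prod_k(1-\beta_k)$ equals the acceptance rate. Every strictly decreasing summable sequence in $(0,1)$ occurs. The worst case separation distance after $n$ accepted moves is exactly a tail probability of a sum of independent geometric variables with parameters $\beta_k$.

We also treat $d$-fold products of a fixed target and proposal whose log importance weight is non-lattice and has finite variance under both. Here $1-\beta_k\sim 8k/(\sigma^2d)$ for an explicit $\sigma$, and there is a separation cutoff with Gumbel profile, at a number of accepted moves asymptotic to $(\sigma^2/8)\,d\log d$. The known general bound gives a number exponential in $d$.

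Key words: Acceptance rate, cutoff, independent chain, jump chain, Krein string, Markov Chain Monte Carlo.

## 1 Introduction

Let $\pi$ and $q$ be strictly positive probability densities with respect to a $\sigma$-finite measure $\mu$ on $\Omega$, and let $w=\pi/q$ be the importance weight. The independent Metropolis-Hastings (IMH) algorithm (Hastings (1970), Tierney (1994)) proposes $y$ from $q$ whatever the current state $x$, and accepts it with probability $\min\{1,w(y)/w(x)\}$. The probability of an acceptance at $x$ is

$$a(x)=\int\min\{1,w(y)/w(x)\}\,q(y)\,d\mu(y).\tag{1}$$

The spectrum of the transition operator $T$ on $L^2(\pi)$ was found by Liu (1996) for finite spaces with distinct weights, and by Gåsemyr (2004) in general. Apart from 1, it consists of values and limits of the rejection probability $1-a(x)$. It is therefore natural to ask what spectrum is left when the rejections are removed.

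Let $Z_0$ be the initial state and $Z_1,Z_2,\dots$ the successive accepted proposals. An accepted proposal is counted even if it equals the current state. This is a Markov chain with kernel

$$J(x,A)=\frac1{a(x)}\int_A\min\{1,w(y)/w(x)\}\,q(y)\,d\mu(y),\tag{2}$$

and $I-T=a(I-J)$. It is reversible with respect to

$$\tilde\pi=a\pi/\bar a,\qquad \bar a=\int a\pi\,d\mu,$$

where $\bar a$ is the stationary acceptance rate of the algorithm. We measure its convergence by the separation distance

$$s(n)=1-\inf\{J^n(x,A)/\tilde\pi(A):x\in\Omega,\ \tilde\pi(A)>0\},$$

which dominates the total variation distance. We also write $H_n$ for the number of iterations of the algorithm from the arrival at $Z_{n-1}$ to the arrival at $Z_n$, when $Z_0$ is drawn from $q$. Thus

$$EH_n=\int J^{n-1}(1/a)\,q\,d\mu,\qquad n\ge1,\tag{3}$$

and we put $H_0=1$.

The chain $(Z_n)$ underlies the Rao-Blackwellized estimators of Douc and Robert (2011), and the description in Deligiannidis and Lee (2018) of the ergodic averages with finite asymptotic variance. The latter paper has the best general result on its convergence that we know of, namely $J(x,\cdot)\ge\bar a\tilde\pi$. This follows from $a\le\min\{1,1/w\}$ and gives

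$$s(n)\le(1-\bar a)^n,\tag{4}$$

as well as a spectral gap of at least $\bar a$, even for unbounded $w$. Exact convergence results are available for $T$ (Wang (2022)), and Brown (2026) studies the number of iterations it needs in high dimensions. The eigenvalues of $J$ do not seem to have been considered.

In sections 2 and 3 we show that the non-zero eigenvalues $1=\beta_0>\beta_1>\cdots$ of $J$ are simple and satisfy

$$\prod_{k\ge1}(1-\beta_k)=\bar a.\tag{5}$$

Thus the known lower bound for the first gap is the product of all the gaps. We also replace (4) by an identity. Let

$$N=\sum_{k\ge1}N_k,\qquad P(N_k=j)=(1-\beta_k)\beta_k^j,\quad j=0,1,\dots,$$

where the $N_k$ are independent. Then

$$s(n)=P(N\ge n)=1-\bar a\,EH_{n-1},\qquad n\ge1.\tag{6}$$

In section 4 we characterize the possible spectra. In section 5 we find the asymptotics of the leading eigenvalues and of $s(n)$ for product densities, under a non-lattice and a second moment condition.

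Several tools are borrowed. We reduce $J$ to the equation $-g''+g/4=z\omega g$ for a finite measure $\omega$. This is a string in the sense of Kac and Krein (1974), and also the spectral problem of the Camassa-Holm equation. Its direct and inverse spectral theory is well developed (Beals et al. (2000), Eckhardt and Teschl (2013)). Lemmas 1 and 2 and the construction of a string with a given spectrum are versions of facts from that theory, proved here for completeness. Lemma 3 is the variation diminishing property of Karlin (1968). Formulas of the type (6) and their use for cutoff go back, for birth and death chains, to Diaconis and Fill (1990) and Diaconis and Saloff-Coste (2006). The use of unimodality to locate the worst case appears in Ding et al. (2010).

## 2 The case of finite state spaces

Suppose $\Omega$ is finite and $\mu$ is counting measure. Put $\xi=\log w$ and $m=q/a$. Conjugating $J$ by the diagonal matrix $a$ gives the matrix with entries $\min\{1,e^{\xi(y)-\xi(x)}\}m(y)$. Such matrices differ from a matrix of rank one by a triangular one.

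**Lemma 1** *Let $t_1\le\dots\le t_r$, let $m=(m_1,\dots,m_r)^\top$ be a positive vector, and put $M_{jk}=\min\{1,e^{t_k-t_j}\}m_k$. Then for small $|z|$*

$$1+\sum_{n\ge1}z^n\,m^\top M^{n-1}\mathbf 1=\frac1{\det(I-zM)}.$$

Proof: The left hand side is $1+zm^\top(I-zM)^{-1}\mathbf 1$. By the matrix determinant lemma this equals
$$\det(I-zM+z\mathbf 1m^\top)/\det(I-zM).$$
The $(j,k)$ entry of $\mathbf 1m^\top-M$ vanishes for $k\ge j$, so the numerator is 1.

**Proposition 1** *Suppose $\Omega$ is finite, and let $1=\beta_0\ge\beta_1\ge\cdots$ be the eigenvalues of $J$. Then (5) holds, and for $|z|<1$*

$$\sum_{n\ge0}z^nEH_n=\prod_{k\ge0}\frac1{1-\beta_kz}.\tag{7}$$

Proof: By (3), $EH_n=m^\top M^{n-1}\mathbf 1$ for the conjugated matrix $M$, so (7) follows from lemma 1.

By theorem 1 of Gåsemyr (2004), the eigenvalues of $I-T$ on the functions of mean zero are the numbers $a(x)$, $x\in\Omega$, with one copy of the value 1 left out. Expanding in an orthonormal eigenbasis for $T$ therefore gives

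$$\det(I-T+\epsilon a)=\epsilon\,\bar a\prod_xa(x)+O(\epsilon^2).$$

On the other hand, $I-T+\epsilon a=a(I-J+\epsilon I)$ has determinant $\epsilon\prod_xa(x)\prod_{k\ge1}(1-\beta_k+\epsilon)$. Letting $\epsilon\to0$ proves (5).

## 3 The general case

The kernel $J$ depends on the current state only through $\xi=\log w$, so we pass to the real line. We write $\pi(dt)$, $q(dt)$ and $\tilde\pi(dt)$ for the distributions of $\xi$, and $\mathcal S$ for their common support. Define a finite measure $\rho$ by
$$\pi(dt)=e^{t/2}\rho(dt),\qquad q(dt)=e^{-t/2}\rho(dt).$$
For all real $t$ put

$$a(t)=\int\min\{1,e^{s-t}\}\,q(ds),\qquad \varphi(t)=e^{t/2}a(t)=\int e^{-|t-s|/2}\rho(ds),$$

$$u(t)=1/a(t),\qquad v(t)=e^{-t}/a(t),\qquad \omega(dt)=\rho(dt)/\varphi(t)=u(t)\,q(dt).$$

The function $u$ is non-decreasing with $u(-\infty)=1$, and $v$ is non-increasing with $v(\infty)=1$. We have $\tilde\pi=\varphi\rho/\bar a$, and $\bar au$ and $\bar av$ are the densities of $\pi$ and $q$ with respect to $\tilde\pi$. On functions of $\xi$, (2) becomes

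$$\begin{aligned}Jf(t)&=\frac1{\varphi(t)}\int e^{-|t-s|/2}f(s)\rho(ds)\\&=u(t)\int\min\{1,e^{s-t}\}f(s)\,q(ds)=v(t)\int\min\{1,e^{t-s}\}f(s)\,\pi(ds).\end{aligned}\tag{8}$$

Let $\theta(t)=v(t)\,\pi((-\infty,t])$. This is the probability that an accepted move from level $t$ does not increase the weight. Differentiation gives $a'=-\theta a$ almost everywhere, and hence

$$\varphi'/\varphi=\tfrac12-\theta,\qquad d\theta=\omega-\theta(1-\theta)\,dt,\tag{9}$$

$$\int_{-\infty}^t\theta\,ds=\log u(t),\qquad\int_t^\infty(1-\theta)\,ds=\log v(t).\tag{10}$$

Since $0\le\theta\le1$, it follows that $\omega(\mathbf R)\le1+\log(u(0)v(0))<\infty$.

For any finite non-zero measure $\omega$ on $\mathbf R$, define an operator on $L^2(\omega)$ by

$$K_\omega g(t)=\int e^{-|t-s|/2}g(s)\,\omega(ds).$$

Let $\mathcal H$ be the Sobolev space $H^1(\mathbf R)$ with inner product $\langle g,h\rangle=\int(g'h'+gh/4)\,dt$. The functions $k_s(t)=e^{-|t-s|/2}$ satisfy $\langle g,k_s\rangle=g(s)$ and $\|k_s\|=1$. Define $\hat K_\omega$ on $\mathcal H$ by $\langle\hat K_\omega g,h\rangle=\int gh\,d\omega$.

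**Lemma 2** *Let $\omega$ be a finite non-zero measure on $\mathbf R$.*

- *(i) $K_\omega$ is positive and injective, with trace $\omega(\mathbf R)$. Its eigenvalues $\beta_0(\omega)>\beta_1(\omega)>\cdots$ are simple, and they are the non-zero eigenvalues of $\hat K_\omega$.*
- *(ii) If $\omega_n\to\omega$ weakly, then $\sum_k|\beta_k(\omega_n)-\beta_k(\omega)|\to0$, where finite lists are padded with zeros.*
- *(iii) For $n\ge1$, the coefficient of $z^n$ in $\prod_{k\ge0}(1-\beta_k(\omega)z)^{-1}$ is*

$$\int\prod_{i=1}^{n-1}\min\{1,e^{t_{i+1}-t_i}\}\ \omega(dt_1)\cdots\omega(dt_n).\tag{11}$$

Proof: Let $Q:\mathcal H\to L^2(\omega)$ be the restriction map. Then $Q^*g=\int k_sg(s)\,\omega(ds)$ is injective, $K_\omega=QQ^*$ and $\hat K_\omega=Q^*Q$. The trace is $\int\|k_s\|^2\omega(ds)=\omega(\mathbf R)$.

An eigenvector of $\hat K_\omega$ with eigenvalue $\beta>0$ solves $-g''+g/4=g\omega/\beta$ in the sense of measures. If $g$ and $h$ are two such eigenvectors, then $gh'-g'h$ is constant and integrable, hence zero. Choose $t$ with $h(t)\neq0$, and subtract a multiple of $h$ from $g$ so that $g(t)=0$. Both one-sided derivatives of $g$ then vanish at $t$, and $g=0$ by Gronwall's inequality. This proves (i).

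If $\|g\|\le1$, then $|g|\le1$ and $|g(t)-g(s)|\le\|k_t-k_s\|\le|t-s|^{1/2}$. Weak convergence is uniform over bounded equicontinuous families, so $\|\hat K_{\omega_n}-\hat K_\omega\|\to0$. Hence each eigenvalue converges. The sums of the eigenvalues converge as well, and (ii) follows from Scheffé's lemma.

If $\omega=\sum_{k=1}^rm_k\delta_{t_k}$, then $K_\omega$ is conjugate, through multiplication by $e^{t/2}$, to the matrix $M$ of lemma 1. This proves (iii) for finitely supported measures, which are weakly dense. The integral (11) is weakly continuous in $\omega$, since its integrand is bounded and continuous. By (ii), so is the coefficient, being a polynomial in the power sums of the eigenvalues. This proves (iii).

Call a function $f$ on $\mathbf R$ unimodal if $f(t_2)\ge\min\{f(t_1),f(t_3)\}$ whenever $t_1<t_2<t_3$.

**Lemma 3** *On bounded Borel functions, $J$ preserves each of the properties non-decreasing, non-increasing and unimodal.*

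Proof: For a constant $c$ put
$$G=\varphi\,(Jf-c)=\int k_s\,(f(s)-c)\,\rho(ds)\in\mathcal H.$$
If the interval $U$ is a component of $\{G\ne0\}$, then $G1_U\in\mathcal H$ and

$$0<\|G1_U\|^2=\langle G,G1_U\rangle=\int_UG\,(f-c)\,d\rho.$$

Hence $f-c$ has the sign of $G$ somewhere in $U$. Any strictly alternating pattern of signs of $Jf-c$ therefore occurs, in the same order, for $f-c$. The three properties say that for no $c$ does the pattern $(+,-)$, $(-,+)$ or $(+,-,+)$ occur, respectively.

**Theorem 1** *Let $\pi$ and $q$ be any strictly positive densities. The operator $J$ on $L^2(\tilde\pi)$ is positive and of trace class. Its non-zero eigenvalues $1=\beta_0>\beta_1>\cdots$ are simple. There are $|\mathcal S|$ of them if $\mathcal S$ is finite, and infinitely many otherwise. The identities (5), (6) and (7) hold.*

Proof: The range of $J$ consists of functions of $\xi$. Being self-adjoint, $J$ vanishes on their orthogonal complement. On functions of $\xi$, the unitary map $f\mapsto\varphi f/\sqrt{\bar a}$ onto $L^2(\omega)$ carries $J$ to $K_\omega$, by (8). The largest eigenvalue of a Markov operator is 1, so the spectral assertions follow from lemma 2 (i).

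We have $q(dt)=a(t)\omega(dt)$ and $J(t,ds)=u(t)\min\{1,e^{s-t}\}a(s)\omega(ds)$. Inserted in (3), the factors $a$ and $u$ cancel, and $EH_n$ equals (11). This proves (7).

Next we compute $s(n)$. The density of $J^n(x,\cdot)$ with respect to $\tilde\pi$ is $p_n(\xi(x),\xi(\cdot))$, where

$$p_1(t,s)=\bar a\,u(t\wedge s)\,v(t\vee s),\qquad p_n(t,\cdot)=J^{n-1}p_1(t,\cdot).$$

For fixed $t$ the function $p_1(t,\cdot)$ is bounded, continuous and unimodal. By lemma 3, so is $p_n(t,\cdot)$. It is therefore bounded below by the smaller of its limits at $\pm\infty$.

For any Borel $f\ge0$, monotone convergence in (8) gives

$$Jf(-\infty)=\int f\,dq,\qquad Jf(\infty)=\int f\,d\pi.\tag{12}$$

Using the densities of $\pi$ and $q$ with respect to $\tilde\pi$, we obtain

$$p_n(t,\infty)=\bar a\,J^{n-1}u(t),\qquad p_n(t,-\infty)=\bar a\,J^{n-1}v(t).$$

By lemma 3 and truncation, $J^{n-1}u$ is non-decreasing and $J^{n-1}v$ is non-increasing. For $n=1$ both have infimum 1. For $n\ge2$ their infima are, by (12),

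$$\int J^{n-2}u\,dq=EH_{n-1}\quad\text{and}\quad\int J^{n-2}v\,d\pi=\bar a\int u\,J^{n-2}v\,d\tilde\pi=\int J^{n-2}u\,dq,$$

where the last step uses reversibility. Hence $p_n\ge\bar aEH_{n-1}$ everywhere.

By (8), the limits in (12), and the limits 1 of $u$ and $v$, are already reached as the argument tends to $\inf\mathcal S$ or $\sup\mathcal S$, respectively. Thus $p_n(t,s)\to\bar aEH_{n-1}$ if first $s\to\sup\mathcal S$ and then $t\to\inf\mathcal S$, within $\mathcal S$. Since $p_n(t,\cdot)$ is continuous and $\xi(\Omega)\cap\mathcal S$ is dense in $\mathcal S$, the lower bound cannot be improved. We have shown that $s(n)=1-\bar aEH_{n-1}$.

Finally, put $b=\prod_{k\ge1}(1-\beta_k)>0$. The variable $N$ is finite by the Borel-Cantelli lemma, and $Ez^N=b\prod_{k\ge1}(1-\beta_kz)^{-1}$. So (7) says that $EH_n=P(N\le n)/b$, and

$$s(n)=1-(\bar a/b)\,P(N\le n-1).$$

By (4) this tends to 0. Hence $b=\bar a$, which proves both (5) and (6).

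**Corollary 1** *Suppose $\pi$ and $q$ are different distributions. Then for every $k\ge1$*

$$1-\beta_k\ge\bar a^{1/k},\qquad\int\frac qa\,d\mu=\sum_{j\ge0}\beta_j\le1+\log(1/\bar a).\tag{13}$$

*Moreover, $\beta_1$ is the exact uniform rate of convergence:*

$$\tfrac12\beta_1^n\le\sup_{x,A}|J^n(x,A)-\tilde\pi(A)|\le s(n)\le\beta_1^n\prod_{k\ge2}\frac{1-\beta_k}{1-\beta_k/\beta_1}.$$

Proof: By (5), $(1-\beta_k)^k\ge\bar a$ and $\sum_{j\ge1}\beta_j\le-\log\bar a$. The trace of $J$ is $\omega(\mathbf R)=EH_1$. This proves (13).

Since $P(N_1\ge j)\le\beta_1^j$ for all integers $j$, we have $P(N\ge n)\le E\beta_1^{\,n-(N-N_1)}$, which is the upper bound. The self-adjoint operator $J^n-\tilde\pi$ has norm at most $2\sup_{x,A}|J^n(x,A)-\tilde\pi(A)|$ on $L^\infty$ and on $L^1$. By interpolation the same holds on $L^2$, where the norm is $\beta_1^n$.

As an example, let $\pi(x)=2x$ and $q(x)=2(1-x)$ on $(0,1)$. The weight is unbounded, so $T$ has no spectral gap. Here $a(x)=1-x$, and $F=Jf$ solves $(x(1-x)F)''=-2f$. Hence $J$ maps polynomials of degree $k$ to polynomials of degree $k$, and $\beta_k=2/((k+1)(k+2))$. The product in (5) telescopes to $1/3=\bar a$. The rate of convergence is $1/3$, whereas (4) gives $2/3$.

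## 4 The case of a countable set of importance weights

We now show that theorem 1 contains all the restrictions on the spectrum. Countably many weights suffice for this. The first step is to recover $\pi$ and $q$ from $\omega$.

**Lemma 4** *Every finite measure $\omega$ with $\beta_0(\omega)=1$ has a translate which arises from a pair $\pi,q$ as in section 3.*

Proof: The kernel of $K_\omega$ is positive, so the top eigenfunction can be taken non-negative. It extends to a strictly positive function $\varphi=K_\omega\varphi$ on $\mathbf R$. The function $h(t)=e^{t/2}\varphi(t)$ is non-decreasing, $e^{-t}h(t)$ is non-increasing, and

$$h(t)=\int\min\{1,e^{t-s}\}\,h(s)\,\omega(ds).$$

The integrand is at most $h(t)$. Choose $t_0$ with $\omega((t_0,\infty))\le1/2$. For $t>t_0$ we get $h(t)\le h(t_0)\omega(\mathbf R)+h(t)/2$, so $h$ is bounded. By reflection, so is $e^{-t/2}\varphi(t)$.

Hence $\rho=\varphi\omega$ satisfies $\int e^{\pm t/2}\rho(dt)<\infty$. By translating $\omega$ and rescaling $\varphi$ we can make both integrals equal to 1. Now take $\Omega=\mathbf R$, $\mu=\rho$, $\pi(t)=e^{t/2}$ and $q(t)=e^{-t/2}$.

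**Theorem 2** *A finite or infinite sequence $\beta_1,\beta_2,\dots$ is the decreasing list of the eigenvalues of $J$ other than 0 and 1, for some $\pi$ and $q$, if and only if it is strictly decreasing, contained in $(0,1)$ and summable. The state space can be taken finite or countable.*

Proof: Necessity is part of theorem 1. For the converse, put $\beta_0=1$. Choose $\delta_k\in(0,1/3)$ so that the intervals $[(1-3\delta_k)\beta_k,(1+3\delta_k)\beta_k]$ are disjoint. Choose $t_0<t_1<\cdots$ inductively so that

$$e^{-(t_k-t_j)/2}\le\min\{2^{-k-1}\delta_j,\,2^{-j-1}\delta_k\},\qquad j<k.$$

Then $\sum_{j\ne k}e^{-|t_j-t_k|/2}\le\delta_k$ for every $k$.

Fix $r$, and let $m=(m_0,\dots,m_r)$ range over the box defined by $\beta_k/(1+\delta_k)\le m_k\le\beta_k/(1-\delta_k)$. Consider the matrix with entries $e^{-|t_j-t_k|/2}m_k$. The Gershgorin disc of its $k$th column has centre $m_k$ and radius at most $\delta_km_k$. Its real section lies in the $k$th of the intervals above, so the discs are disjoint. Hence the eigenvalues $e_0(m)>\dots>e_r(m)$, which are continuous in $m$, satisfy $|e_k(m)/m_k-1|\le\delta_k$.

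The map $m\mapsto(\beta_km_k/e_k(m))_k$ therefore takes the box into itself. At a fixed point, which exists by Brouwer's theorem, the measure $\omega_r$ with masses $m_k$ at the points $t_k$ has the eigenvalues $\beta_0,\dots,\beta_r$. This settles the case of a finite sequence, by lemma 4.

For an infinite sequence, the mass of $\omega_r$ at $t_k$ is at most $2\beta_k$. A subsequence of $(\omega_r)$ thus converges in total variation to a finite measure $\omega$ on $\{t_k\}$. By lemma 2 (ii), $\beta_k(\omega)=\beta_k$ for all $k$, and lemma 4 completes the proof.

It follows that the bounds (13) are best possible for every value of $\bar a\in(0,1)$. Take $k$ distinct eigenvalues close to $1-\bar a^{1/k}$ and satisfying (5), and for the second bound let $k\to\infty$. The spectral gap equals $\bar a<1$ precisely when the weight takes two values almost surely.

## 5 The case of product densities in high dimension

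In this section the target and the proposal are the $d$-fold products of fixed densities $\pi$ and $q$. The acceptance rate is then at most $(\int\sqrt{\pi q}\,d\mu)^{2d}$, so (4) requires exponentially many accepted moves. We first need a representation of the numbers
$$\nu_k=EN_k=\beta_k/(1-\beta_k),\qquad k\ge1,$$
valid for any target and proposal. Put

$$F_-(t)=\int_{(-\infty,t]}\varphi\,d\rho,\qquad F_+(t)=\bar a-F_-(t).$$

By (9), $d(\theta\varphi^2)=\varphi\rho-\theta^2\varphi^2dt$ and $d((1-\theta)\varphi^2)=-\varphi\rho+(1-\theta)^2\varphi^2dt$. Hence

$$\begin{aligned}F_-(t)&=\theta(t)\varphi(t)^2+\int_{-\infty}^t\theta^2\varphi^2ds,\\ F_+(t)&=(1-\theta(t))\varphi(t)^2+\int_t^\infty(1-\theta)^2\varphi^2ds.\end{aligned}\tag{14}$$

**Lemma 5** *The $\nu_k$ are the non-zero eigenvalues of the operator on $L^2(\mathbf R)$ with kernel*

$$\Gamma(t,s)=\frac{F_-(t\wedge s)\,F_+(t\vee s)}{\bar a\,\varphi(t)\varphi(s)},$$

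*and $EN=\int\Gamma(t,t)\,dt$.*

Proof: Define a bounded map $D:\mathcal H\to L^2(\mathbf R)$ by $Dg=\varphi\,(g/\varphi)'=g'-(\frac12-\theta)g$. If $g=\varphi f$ has compact support, then $g'^2=\varphi^2f'^2+\varphi'(\varphi f^2)'$. Therefore

$$\|g\|^2=\int(Dg)^2dt+\langle\varphi,\varphi f^2\rangle=\int(Dg)^2dt+\int g^2d\omega.$$

By density, $D^*D=I-\hat K_\omega$. So $D\varphi=0$, and $D$ is bounded below on $\varphi^\perp$. The range of $D$ contains every bounded $y$ of compact support, as is seen by taking $f'=y/\varphi$. Hence $D$ is an isomorphism from $\varphi^\perp$ onto $L^2(\mathbf R)$.

Define $\Gamma$ as the operator whose quadratic form at $Dg$ is $\int g^2d\omega$, for $g\perp\varphi$. If $g\perp\varphi$ is an eigenvector of $\hat K_\omega$ with eigenvalue $\beta$, then $Dg$ is an eigenvector of $\Gamma$ with eigenvalue $\beta/(1-\beta)$. An eigenbasis of $\varphi^\perp$ gives a complete set of these.

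For $g=\varphi f$, the condition $g\perp\varphi$ means $\int f\,d\tilde\pi=0$. So for bounded $y=\varphi f'$ of compact support, the quadratic form equals

$$\bar a\operatorname{Var}_{\tilde\pi}(f)=\bar a\int\Big(\int y(t)\,\frac{1\{r\le t\}-F_-(t)/\bar a}{\varphi(t)}\,dt\Big)^2\tilde\pi(dr).$$

Expanding the square identifies the kernel. Summing over orthonormal trigonometric bases of the intervals $[j,j+1]$, and using Parseval's identity, gives the trace.

From now on we assume the following about a single factor.

(A) *The log weight $\xi$ has finite variance under both $\pi$ and $q$, and its distribution is not concentrated on any set of the form $b+c\mathbf Z$.*

For $0\le\tau\le1$ put $\kappa(\tau)=\log\int\pi^\tau q^{1-\tau}d\mu$, and let $P_\tau$ have density proportional to $\pi^\tau q^{1-\tau}$. Under $P_\tau$, $\xi$ has mean $\kappa'(\tau)$ and variance $\kappa''(\tau)>0$, both continuous on $[0,1]$. Let $\psi_\tau$ be the centred normal density with this variance, and put

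$$\sigma^2=\kappa''(1/2).$$

The symbols $\varphi,\theta,\bar a,\Gamma,\beta_k,N$ and $s(n)$ now refer to the $d$-fold product. Define $\tau_t$ by $d\kappa'(\tau_t)=t$, with $\tau_t=0$ for $t<d\kappa'(0)$ and $\tau_t=1$ for $t>d\kappa'(1)$. Put $t_0=d\kappa'(1/2)$ and $V(t)=\int_{t_0}^t(\tau_r-\frac12)\,dr$.

**Lemma 6** *Under (A), as $d\to\infty$ we have $\sup_t|\theta(t)-\tau_t|\to0$. Moreover, uniformly for $1/4\le\tau_t\le3/4$,*

$$\varphi(t)\sim\frac{\psi_{\tau_t}(0)}{\tau_t(1-\tau_t)\sqrt d}\;e^{d\kappa(1/2)-V(t)}.\tag{15}$$

Proof: Let $S$ be the sum of $d$ independent copies of $\xi$. We use the local limit theorem of Stone (1965) in the form

$$\sqrt d\,E_\tau f(S-d\kappa'(\tau)-y)=\psi_\tau(y/\sqrt d)\int f+o(1),\tag{16}$$

uniformly in $\tau\in[0,1]$ and $y\in\mathbf R$. Here $f(x)$ is $e^{-\delta|x|}$ restricted to $x>0$ or to $x\le0$.

To verify the uniformity, let $\chi_\tau$ be the characteristic function of $\xi-\kappa'(\tau)$ under $P_\tau$. Since $\pi^\tau q^{1-\tau}\le\pi+q$, the variable $\xi^2$ is uniformly integrable over the $P_\tau$. So $\chi_\tau(\zeta)=1-\kappa''(\tau)\zeta^2/2+o(\zeta^2)$ uniformly in $\tau$. By joint continuity and (A), $|\chi_\tau(\zeta)|$ is bounded away from 1 for $\tau\in[0,1]$ and $\zeta$ in a compact set not containing 0.

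Fourier inversion now gives (16) for continuous integrable $f$ whose transform has compact support. The indicator of an interval lies between two such functions with arbitrarily close integrals, so (16) holds for intervals. In particular, unit intervals have probability $O(d^{-1/2})$ uniformly, and step function approximation gives (16) for the stated $f$. By monotonicity in $\delta$, the convergence is also uniform for $\delta$ in compact subsets of $(0,\infty)$.

For $t=d\kappa'(\tau)$, a change of measure gives

$$\begin{aligned}\theta(t)a(t)&=e^{d\kappa(\tau)-\tau t}\,E_\tau[e^{(1-\tau)(S-t)};S\le t],\\(1-\theta(t))a(t)&=e^{d\kappa(\tau)-\tau t}\,E_\tau[e^{-\tau(S-t)};S>t].\end{aligned}$$

For $\delta\le\tau\le1-\delta$, the two expectations are uniformly asymptotic to $\psi_\tau(0)/((1-\tau)\sqrt d)$ and $\psi_\tau(0)/(\tau\sqrt d)$. This gives $\theta(t)-\tau\to0$ in that range. It also gives (15), because $d\kappa(\tau_t)-(\tau_t-\frac12)t=d\kappa(1/2)-V(t)$ there, as is seen by differentiating in $t$.

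For $\tau\le\delta$, replacing $\tau$ by $\delta$ in the two exponents increases the first expectation and decreases the second. Hence $\theta(t)\le\delta+o(1)$. For $t<d\kappa'(0)$, (16) and the central limit theorem give

$$\theta(t)\le E_0[e^{S-t};S\le t]/P_0(S>t)=O(d^{-1/2}).$$

The ranges $\tau\ge1-\delta$ and $t>d\kappa'(1)$ are symmetric. Since $\delta$ is arbitrary, the proof is complete.

**Theorem 3** *Suppose (A) holds, and let $\sigma^2$ be the variance of $\log w$ under the density proportional to $\sqrt{\pi q}$. For the $d$-fold products, as $d\to\infty$,*

- *(i) $d(1-\beta_k)\to8k/\sigma^2$ for every fixed $k\ge1$,*
- *(ii) $EN\sim(\sigma^2/8)\,d\log d$,*
- *(iii) if the integers $n_d$ satisfy $n_d=EN+(\sigma^2d/8)(x+o(1))$, then $s(n_d)\to1-\exp(-e^{-x-\gamma})$, where $\gamma$ is Euler's constant.*

Proof: We measure $t$ from $t_0$ and take $d$ large. The letters $c$ and $C$ denote positive constants independent of $d$. Estimates are stated on the positive half line. Those on the negative half line follow in the same way, with $\theta,F_-$ and $1-\theta,F_+$ exchanged. Put

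$$\epsilon(t)=\min\{|t|/d,1\},\qquad\ell(t)=\min\{\sqrt d,\,1+d/|t|\},$$

and let $R(t)=F_+(t)/\varphi(t)^2$ for $t\ge0$.

We begin with bounds on $\varphi$ and $R$. Since $\kappa''$ is continuous and positive, $|\tau_t-\frac12|\ge c\,\epsilon(t)$, and $\tau_t-\frac12\sim t/(\sigma^2d)$ when $t=o(d)$. Let $t_1$ be the point where $\tau_t=3/4$, which is a constant multiple of $d$. On $[t_1,\infty)$, lemma 6 gives $\theta\ge5/8$, so $\varphi'/\varphi\le-1/8$ by (9). Combining this with (15) on $[0,t_1]$, and using the concavity of $\epsilon$ on the half line, we get

$$\frac{\varphi(s)}{\varphi(t)}\le C\exp\Big(-2c\int_t^s\epsilon(r)\,dr\Big)\le Ce^{-c(s-t)\epsilon(s)},\qquad0\le t\le s.\tag{17}$$

Insert this in (14), and use both $\epsilon(s)\ge\epsilon(t)$ and $\epsilon(s)\ge\epsilon(s-t)$. This gives the first of the bounds

$$R(t)\le C\ell(t),\qquad\int_{t_1}^\infty R\,dt\le5\int_{t_1}^\infty(1-\theta)\,dt\le Cd.\tag{18}$$

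The second follows from (14) and $\varphi(s)^2/\varphi(t)^2\le e^{-(s-t)/4}$ for $s\ge t\ge t_1$. The last integral is evaluated by (10) and bounded by (15).

Next we find the limit of the rescaled kernel. Put $\varphi_\infty(x)=e^{-x^2/(2\sigma^2)}$. By lemma 6, $\varphi(x\sqrt d)/\varphi(0)\to\varphi_\infty(x)$ and $\theta(x\sqrt d)\to1/2$. By (14), (17) and dominated convergence,

$$\frac{F_-(x\sqrt d)}{\sqrt d\,\varphi(0)^2}\to\frac14\int_{-\infty}^x\varphi_\infty^2,\qquad\frac{F_+(x\sqrt d)}{\sqrt d\,\varphi(0)^2}\to\frac14\int_x^\infty\varphi_\infty^2.\tag{19}$$

In particular $\bar a\ge c\sqrt d\,\varphi(0)^2$. The kernel $\Gamma_d(x,y)=\Gamma(x\sqrt d,y\sqrt d)/\sqrt d$ has non-zero eigenvalues $\nu_k/d$. By (19) it converges pointwise to the kernel $\Gamma_\infty$ obtained in lemma 5 on replacing $\varphi$ by $\varphi_\infty$ and $\varphi\rho$ by $\frac14\varphi_\infty^2dx$.

The quadratic form of $\Gamma_\infty$ at $\varphi_\infty f'$ is $\frac14\int f^2\varphi_\infty^2$, if $f$ has mean zero for the weight $\varphi_\infty^2$. Let $f_k$ be the Hermite polynomials for this weight. The functions $\varphi_\infty f_k'$, $k\ge1$, are an orthogonal basis of $L^2(\mathbf R)$, and
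$$\int f_k'^2\varphi_\infty^2=(2k/\sigma^2)\int f_k^2\varphi_\infty^2.$$
So $\Gamma_\infty$ is a Hilbert-Schmidt operator with eigenvalues $\sigma^2/(8k)$.

We claim that $\Gamma_d\to\Gamma_\infty$ in $L^2(\mathbf R^2)$. Let $s\ge0$. Use $F_-\le\bar a$ for $t\ge0$, and $F_-(t)\le C\sqrt d\,\varphi(t)^2$ for $t<0$. This gives

$$\Gamma(t,s)\le R(s)\frac{\varphi(s)}{\varphi(t)}\quad(0\le t\le s),\qquad\Gamma(t,s)\le CR(s)\frac{\varphi(s)\varphi(t)}{\varphi(0)^2}\quad(t<0).$$

By (17) and (18), the kernels $\Gamma_d$ are uniformly bounded, so they converge in $L^2$ on every square. Moreover,

$$\int_{-\infty}^s\Gamma(t,s)^2dt\le CR(s)^2\Big(\min\{s,1/\epsilon(s)\}+\sqrt d\,e^{-2cs\epsilon(s)}\Big)\le CR(s)^2\ell(s).$$

For fixed $X\ge1$, the integral of $\Gamma_d^2$ outside $[-X,X]^2$ is therefore at most

$$\frac C{d^2}\Big(\int_{X\sqrt d}^{t_1}(d/s)^3ds+\int_{t_1}^\infty R\,ds\Big)\le\frac C{X^2}+\frac Cd.$$

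This proves the claim. Convergence in Hilbert-Schmidt norm implies

$$\nu_k/d\to\sigma^2/(8k)\ \text{ for each }k,\qquad\sum_k(\nu_k/d)^2\to\sum_k(\sigma^2/(8k))^2.\tag{20}$$

Since $1-\beta_k=1/(1+\nu_k)$, part (i) follows.

For (ii), suppose $t/\sqrt d\to\infty$ and $t/d\to0$, and substitute $s=t+y\sigma^2d/t$ in (14). For fixed $y\ge0$ we have $s/t\to1$, $\theta(s)\to1/2$ and $V(s)-V(t)\to y$. By (15),
$$(1-\theta(s))^2\varphi(s)^2/\varphi(t)^2\to e^{-2y}/4,$$
and by (17) the left hand side is at most $Ce^{-cy}$. Hence $R(t)\sim\sigma^2d/(8t)$. Also $F_-(t)/\bar a\to1$ by (19).

Consequently $\Gamma(t,t)\sim\sigma^2d/(8t)$ uniformly for $\sqrt d\log d\le t\le d/\log d$. This range contributes $(1+o(1))(\sigma^2/16)\,d\log d$ to $\int\Gamma(t,t)\,dt$. Since $\Gamma(t,t)\le R(t)$, the rest of the positive half line contributes $O(d\log\log d)$, by (18). The negative half line contributes the same asymptotically, and (ii) follows from lemma 5.

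Finally, let $E_1,E_2,\dots$ be independent standard exponential variables. By (i), $8N_k/(\sigma^2d)$ converges in distribution to $E_k/k$. We have $\operatorname{Var}N_k=\nu_k+\nu_k^2$, so (ii) and (20) give

$$\lim_{K\to\infty}\limsup_{d\to\infty}\ d^{-2}\sum_{k>K}\operatorname{Var}N_k=0.$$

Hence $8(N-EN)/(\sigma^2d)$ converges in distribution to $\sum_k(E_k-1)/k$. The sum $\sum_{k\le K}E_k/k$ is distributed as the maximum of $K$ standard exponential variables, so the limit has distribution function $\exp(-e^{-x-\gamma})$. Part (iii) now follows from (6).

Theorem 3 counts accepted moves, not iterations. By (6), the expected cost of the $n$th accepted move is $P(N\le n)/\bar a$, which is exponentially large by the time of the cutoff. For total variation distance the theorem gives an upper bound on the mixing time, and we do not claim that its constant is sharp. The lattice case is not covered.
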